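# Benefits of Early Stopping Without Label Noise: Sharp Learning Curves of Gradient Descent for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Early stopping is known to help gradient descent (GD) in logistic regression when labels are noisy. We study noiseless labels and determine the zero-one error along the whole GD path, from the first step to the maximum-margin limit. First, for Gaussian features with eigenvalues $j^{-a}$ and a power-law target, we obtain the learning curve of each instance up to logarithmic factors. It has a phase transition: early stopping improves polynomially on the limit if and only if $a<2$. Second, for bounded features with soft margin exponent $\kappa$, we obtain the worst-case error at every stopping time up to constants. The error falls to the minimax rate $n^{-\kappa/(\kappa+2)}$ at time $n$ and then rises, ending at $n^{-(\kappa-1)_+/(\kappa+1)}$. Finally, we characterize the margin distributions that guarantee consistency of the limit. For every other margin distribution, there is a fixed noiseless problem on which early-stopped GD is consistent while the limit is close to random guessing for infinitely many $n$.

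## 1 Introduction

On separable training data, gradient descent (GD) on the logistic loss converges in direction to the maximum-margin classifier (Soudry et al., 2018; Ji and Telgarsky, 2018). This implicit bias is a standard explanation for why unregularized training generalizes. Wu, Bartlett, Telgarsky and Yu (2025) showed that the explanation is incomplete. In a Gaussian logistic model with constant label noise, early-stopped GD can need exponentially fewer samples than its limit. They left open the exact trade-off between bias and variance along the path. They also noted that existing results for noiseless data show no benefit from early stopping.

The noiseless case tests the maximum-margin explanation most directly, since there are no wrong labels to fit. The available evidence favors training to convergence. When the distribution has a positive margin, GD never overfits (Shamir, 2021) and its limit attains the optimal margin bound (Hanneke and Kontorovich, 2026). For Gaussian features, Cui et al. (2022) argued heuristically that regularizing the support vector machine does not improve its rate.

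We show that when data may lie arbitrarily close to the decision boundary, GD can overfit without any noise. We determine when this happens and by how much.

**Contributions.**

1. **A sharp bias-variance trade-off.** In the noiseless version of the Gaussian model of Wu et al. (2025), we prove matching upper and lower bounds along the entire GD path (Theorem 3.1). The limit has error $\tilde\Theta(n^{-a/(a+2)})$. Some stopping time has a polynomially smaller error exactly when $a<2$ (Corollary 3.2).

2. **The worst-case learning curve.** For bounded features under a soft margin condition, we determine the worst-case error of every iterate up to constants (Theorem 4.1). Training to convergence has the same cost as lowering the margin exponent by one.

3. **A criterion for consistency.** The limit is consistent on all noiseless problems with margin distribution $F$ if and only if $F(r)=O(r)$ as $r\to0$ (Theorem 4.3). Early-stopped GD is consistent for every $F$.

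**Notation.** We use $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to constants, and $\tilde\Theta$ to hide powers of $\ln n$. We write $\|v\|_M^2=\langle v,Mv\rangle$, $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

## 2 Preliminaries

Let $\mathbb H$ be a separable, infinite-dimensional Hilbert space. For $(x,y)\in\mathbb H\times\{\pm1\}$, put $z=yx$. The zero-one error of $w\in\mathbb H$ is
$$\mathcal E(w)=\Pr(\langle w,z\rangle\le0).$$
All our problems are *noiseless*: there is a unit vector $w^*$ whose *margin* $\gamma=\langle w^*,z\rangle$ is positive almost surely. The sample consists of independent copies $z_1,\dots,z_n$, with margins $\gamma_1,\dots,\gamma_n$.

**Gradient descent.** Let $\ell(u)=\ln(1+e^{-u})$ and $g(u)=-\ell'(u)=1/(1+e^u)$. With $\widehat{\mathcal L}(w)=\frac1n\sum_i\ell(\langle w,z_i\rangle)$, GD is
$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla\widehat{\mathcal L}(w_t).$$
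We write $T=\eta t$. The iterates have the dual representation
$$w_t=\sum_i\alpha_{t,i}z_i,\qquad \alpha_{t,i}=\frac\eta n\sum_{s<t}g(\langle w_s,z_i\rangle)\ge0. \tag{1}$$

**Asymptotic implicit bias.** The limiting direction of GD is that of
$$w_\infty=\arg\min\{\|w\|:\langle w,z_i\rangle\ge1\text{ for all }i\}.$$
By the KKT conditions, $w_\infty=\sum_i\alpha_{\infty,i}z_i$ with nonnegative coefficients that vanish unless $\langle w_\infty,z_i\rangle=1$.

**Basic properties.** Consider GD from zero on a convex $\beta$-smooth function $f$, with $\eta\le1/\beta$. The update map is nonexpansive, so $\|\nabla f(w_t)\|$ is nonincreasing. Each step lowers $f$ by at least $\frac\eta2\|\nabla f(w_t)\|^2$. Moreover, by Lemma 3.3 of Wu et al. (2025),
$$\|w_t-u\|^2+2Tf(w_t)\le\|u\|^2+2Tf(u)\qquad\text{for every }u. \tag{2}$$

## 3 The Learning Curve under Gaussian Design

We use the source and capacity conditions of Wu et al. (2025), with the label noise removed.

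**Assumption 1 (Noiseless Gaussian model).** Let $x\sim\mathcal N(0,\Sigma)$ and $y=\operatorname{sign}\langle w^*,x\rangle$. The eigenpairs $(\lambda_j,u_j)$ of $\Sigma$ satisfy
$$\lambda_j\asymp j^{-a},\qquad\lambda_j\langle u_j,w^*\rangle^2\asymp j^{-b},\qquad a>1,\quad a+1<b<2a+1.$$

The condition $b>a+1$ says that $w^*$ has finite norm. For $1\le t\le\infty$, define
$$R(t)=\underbrace{\bar t^{\,-\frac{b-1}{3a}}}_{\text{bias}}+\underbrace{\bar t^{\,\frac{2-a}{6a}}\,n^{-1/2}}_{\text{variance}},\qquad\bar t=\min\big\{t,\ n^{\frac{3a}{a+2}}\big\}.$$
The following theorem is proved in Appendix A.

**Theorem 3.1 (An instance-wise learning curve).** *Suppose that Assumption 1 holds, and fix $0<\eta\le1/\operatorname{tr}(\Sigma)$. There are constants $C,n_0$, depending only on $(\Sigma,w^*,\eta)$, such that for $n\ge n_0$ the following hold together with probability at least $1-1/n$:*
$$\mathcal E(w_t)\ge\frac{R(t)}{\ln^Cn}\quad\text{for all }1\le t\le\infty,$$
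$$\frac1t\sum_{s=t}^{2t-1}\mathcal E(w_s)\le R(t)\ln^Cn\quad\text{for all }1\le t<\infty,\qquad\mathcal E(w_\infty)\le R(\infty)\ln^Cn.$$

The lower bound is simultaneous in $t$, so it applies to every stopping rule, including rules that know $w^*$.

**Corollary 3.2 (A phase transition).** *On the same event,*
$$\mathcal E(w_\infty)=\tilde\Theta\big(n^{-\frac a{a+2}}\big),\qquad
\inf_{t\ge1}\mathcal E(w_t)=\begin{cases}\tilde\Theta\big(n^{-\frac{b-1}{2b-a}}\big)&a<2,\\[2pt] \tilde\Theta\big(n^{-\frac a{a+2}}\big)&a\ge2.\end{cases}$$
*Hence early stopping improves the rate polynomially if and only if $a<2$.*

*Proof.* For $a\ge2$, the function $R$ is nonincreasing. For $a<2$, its two terms balance at $t=n^{3a/(2b-a)}<n^{3a/(a+2)}$, and
$$\frac{b-1}{2b-a}-\frac a{a+2}=\frac{(2-a)(b-a-1)}{(2b-a)(a+2)}>0.\qquad\square$$

**Intuition.** At time $t$ the iterate has norm about $B=t^{1/3}$. Only the roughly $n/B$ examples within distance $1/B$ of the boundary still matter to the gradient. Meanwhile GD has fitted about $B^{2/a}$ eigendirections. So it estimates more and more coordinates from fewer and fewer examples, and its scores have a stochastic error of order $\sqrt{B^{1+2/a}/n}$. The zero-one error is the score error divided by $B$. For $a>2$, the growth of the norm outweighs the loss of effective samples. For $a<2$, it does not.

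**Proof idea.** We compare GD with a one-dimensional GD path along $w^*$ that depends only on the margins. An energy inequality bounds the distance between the two paths, which gives the upper bound. The same inequality shows that their dual coefficients are close in $\ell_1$. This lets us evaluate $w_t$ against suitable test vectors, which gives lower bounds at each individual time without a closed form for the dynamics.

## 4 Distribution-Free Learning Curves

### 4.1 The Worst-Case Error at Every Stopping Time

**Assumption 2 (Soft margin).** For $\kappa>0$, let $\mathcal P_\kappa$ be the set of noiseless problems with $\|x\|\le1$ and $\Pr(\gamma\le r)\le(2r)^\kappa$ for all $r\ge0$.

The constant $2$ may be replaced by any larger one. A margin with bounded density corresponds to $\kappa=1$. Put $T_1=n^{1+2/\kappa}$ and
$$N(T)=\min\{T,T_1\}^{\frac1{\kappa+2}}\Big(1+\ln_+\frac T{T_1}\Big),\qquad\Psi(T)=\frac{N(T)}{n\ln(1+T/n)},\qquad\Psi(\infty)=n^{\frac1\kappa-1}.$$
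The following theorem is proved in Appendix B.

**Theorem 4.1 (A worst-case learning curve).** *Let $n\ge2$, $0<\eta\le1$ and $T=\eta t\in[1,\infty]$. With constants depending only on $\kappa$,*
$$\sup_{\mathcal P_\kappa}\ \mathbb E\,\mathcal E(w_t)\asymp\min\{1,\Psi(T)\}^{\frac\kappa{\kappa+1}}.$$
*The lower bound is attained with $\|x\|=1$. Moreover, every learning algorithm has worst-case expected error $\gtrsim n^{-\kappa/(\kappa+2)}$ on $\mathcal P_\kappa$.*

The formula specializes as follows.

| Time | Worst-case error |
|---|---|
| $1\le T\le n$ | $T^{-\kappa/(\kappa+2)}$ |
| $n\le T\le T_1$ | $\min\Big\{1,\dfrac{T^{1/(\kappa+2)}}{n\ln(1+T/n)}\Big\}^{\kappa/(\kappa+1)}$ |
| $T=\infty$ | $n^{-(\kappa-1)_+/(\kappa+1)}$ |

**Stopping time.** Stopping at $T\asymp n$ is minimax optimal for all $\kappa$ at once and needs no oracle information. Among deterministic stopping times, no other order is optimal.

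**The cost of convergence.** For $\kappa>1$, the rate of the limit equals the minimax rate for exponent $\kappa-1$. For $\kappa\le1$, the limit has no uniform rate at all. For comparison, the classical bound $1/(n\min_i\gamma_i^2)$ gives $n^{2/\kappa-1}$. This is vacuous for $\kappa\le2$ and polynomially loose for $\kappa>2$.

The upper bound rests on the next lemma, which weights each leave-one-out mistake by its margin.

**Lemma 4.2 (Margin-weighted mistakes).** *Let $z_0,\dots,z_n$ lie in the unit ball and have positive margins, and let $\eta\le1$. Let $w_t^{-i}$ be GD trained without $z_i$, and let $\mathcal M=\{i:\langle w_t^{-i},z_i\rangle\le0\}$. For $1\le t<\infty$,*
$$\sum_{i\in\mathcal M}\gamma_i\le\frac{10D}{\ln(1+T/n)},\qquad\text{where}\quad D^2=\min_{\beta\ge0}\Big\{\beta^2+\frac Tn\sum_{i=0}^n\ell(\beta\gamma_i)\Big\}.$$
*For $t=\infty$, the sum is at most $1/\min_i\gamma_i$.*

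### 4.2 Consistency on a Fixed Problem

The hard problems in Theorem 4.1 depend on $n$. The next result concerns fixed problems and is proved in Appendix C. We call an estimator *consistent* if its expected error tends to zero.

**Theorem 4.3 (A consistency criterion).** *Let $F$ be the distribution function of a law on $(0,1/4]$. Let $\mathcal P_F$ be the set of noiseless problems with $\|x\|\le1$ and $\gamma\sim F$.*

1. *GD with $\eta\le1$ and $T\asymp n$ is consistent on every problem in $\mathcal P_F$.*
2. *If $\limsup_{r\to0}F(r)/r<\infty$, then $w_\infty$ is consistent on every problem in $\mathcal P_F$.*
3. *Otherwise, for every $\delta>0$, some problem in $\mathcal P_F$ has $\limsup_n\mathbb E\,\mathcal E(w_\infty)\ge\frac12-\delta$.*
4. *If $F(r)\asymp r$ near zero, then for every sequence $\varepsilon_n\to0$, some problem in $\mathcal P_F$ has $\mathbb E\,\mathcal E(w_\infty)\ge\varepsilon_n$ for all large $n$.*

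For example, suppose that the margin is uniform on $(0,1/4]$. Early-stopped GD then reaches error $\varepsilon$ with $O(\varepsilon^{-3})$ samples. On a single such problem, the sample complexity of the limit can grow faster than any prescribed function of $1/\varepsilon$.

**Future directions.** Theorem 3.1 loses logarithmic factors, and its finite-time upper bound is averaged over a window of iterates. It does not cover $b\le a+1$ or $b\ge2a+1$. It would also be useful to connect the noiseless curves to the constant-noise regime through intermediate noise levels.

## 5 Related Works

**Early stopping with noise.** Wu et al. (2025) separate early stopping from interpolation in noisy logistic regression. Buna, Liu and Rebeschini (2026) prove minimax optimality and a similar separation for Gaussian mixtures. Both lower bounds apply to all interpolators, and so rely on a positive Bayes error. In our setting $w^*$ itself interpolates, and the harm comes from the particular interpolator that GD selects.

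**Separable distributions.** Shamir (2021) and Schliserman and Koren (2022, 2023) analyze GD under a positive margin. Frei, Cao and Gu (2021) use soft margins to analyze GD. The upper bound of Theorem 4.1 for $T\lesssim n$ also follows from existing stability arguments (Lei and Ying, 2020; Schliserman and Koren, 2022), and our minimax lower bound is a standard construction. The new parts are the sharp upper bound for $T\gg n$ and the matching lower bound along the path. Telgarsky (2012) shows that maximum-margin solutions can have large *surrogate* risk on a separable distribution with no margin.

**Noiseless Gaussian models.** Cui et al. (2022) derive the rate $n^{-a/(a+2)}$ for the limit by extrapolating proportional asymptotics. Theorem 3.1 proves it under Assumption 1, up to logarithms. For $a<2$, our early stopping rate beats both this rate and their rate $n^{-(b-1)/(2b)}$ for tuned ridge classification. For isotropic features, Aubin et al. (2020) find that regularization improves on maximum margin by a constant factor. Donhauser et al. (2021) find a noiseless benefit for robust error. The $t^{1/3}$ growth of the norm also appears in the population analysis of Liu et al. (2026).

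**Techniques.** Lemma 4.2 builds on the dual-coefficient bound for leave-one-out error (Jaakkola and Haussler, 1999) and on nonexpansiveness (Hardt, Recht and Singer, 2016). Part 2 of Theorem 4.3 adapts the span idea of Vapnik and Chapelle (2000). Appendix A uses the small-ball method (Mendelson, 2015) and the near-orthogonality behind support vector proliferation (Hsu, Muthukumar and Xu, 2021).

## 6 Conclusion

The benefits of early stopping in logistic regression do not require label noise. As training continues, GD relies on a shrinking set of examples near the boundary, and this alone can raise the test error. In our Gaussian model, it worsens the polynomial rate exactly when the spectrum decays more slowly than $j^{-2}$. In the worst case, it costs one unit of the margin exponent and can destroy consistency.

## Appendix A: Proof of Theorem 3.1

Constants may depend on $(\Sigma,w^*,\eta)$, and $n$ is sufficiently large. Put $L=\ln n$, and write $X\preceq Y$ if $X\le L^CY$ for a constant $C$. Each "high probability" statement below fails with probability at most $n^{-5}$. We use $O(n^3)$ of them and work on their intersection. Set
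$$\theta=\frac{b-a-1}a\in(0,1),\qquad B_*=n^{\frac a{a+2}},\qquad m_*=\frac n{B_*}=B_*^{2/a},\qquad t_0=\Big\lfloor\frac{B_*^3}{L^6}\Big\rfloor,$$
$$B_t=(1+t)^{1/3},\qquad\epsilon_t=B_t^{-\theta}+\sqrt{LB_t^{1+2/a}/n}.$$
For $t\le t_0$ we have $B_t^{1+2/a}/n\lesssim L^{-2}$, so $\epsilon_t\le B_t^{-\theta}+o(1)$. Up to powers of $L$, the function $R(t)$ equals $\epsilon_t/B_t$ for $t\le t_0$, and equals $1/B_*$ for $t\ge t_0/2$.

We use the following standard facts (Vapnik, 1998; Vershynin, 2018).

- **Gaussian bounds.** With probability at least $1-e^{-u^2/2}$, a $\mathcal N(0,M)$ vector has norm at most $\sqrt{\operatorname{tr}M}+u\|M\|^{1/2}$. With the same probability, a matrix with $m$ independent such rows has operator norm at most $\sqrt{\operatorname{tr}M}+(\sqrt m+u)\|M\|^{1/2}$.
- **VC bounds.** Let $P_m$ be the empirical measure of $m$ samples from $P$. With probability at least $1-\delta$, uniformly over a class of sets of VC dimension $O(k)$,
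$$|P-P_m|\lesssim\sqrt{\frac{k+\ln(1/\delta)}m},\qquad P\le2P_m+C\,\frac{k\ln m+\ln(1/\delta)}m.$$

### A.1 Geometry and a Reference Path

Let $\sigma=\|w^*\|_\Sigma$, $\mu=\Sigma w^*/\sigma^2$ and $S=\Sigma-\sigma^2\mu\mu^\top$. Then
$$z=\gamma\mu+\xi,\qquad\gamma\sim|\mathcal N(0,\sigma^2)|,\qquad\xi\sim\mathcal N(0,S),$$
with $\gamma$ and $\xi$ independent. We have $\langle\mu,w^*\rangle=1$, $Sw^*=0$ and $\|w\|_S=\|w-\langle w,\mu\rangle w^*\|_\Sigma$. By interlacing, the $j$th eigenvalue of $S$ is of order $j^{-a}$.

If $\langle w,\mu\rangle>0$, then $\mathcal E(w)=\frac1\pi\arctan\frac{\|w\|_S}{\sigma\langle w,\mu\rangle}$. Otherwise $\mathcal E(w)\ge\frac12$. Therefore
$$\mathcal E(w)\gtrsim\frac{\|w\|_S}{\|w\|},\qquad\text{and}\qquad\mathcal E(w)\lesssim\frac{\|w\|_S}{\langle w,\mu\rangle}\ \text{ if }\langle w,\mu\rangle>0. \tag{3}$$

For $B\ge1$, define $|v|_B=\|v\|_S+\|v\|/B$. We claim that
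$$|\langle w^*-\mu,v\rangle|\lesssim B^{1-\theta}|v|_B\quad\text{for all }v. \tag{4}$$
Indeed, the inner product equals $\langle w^*,v'\rangle$ for $v'=v-\langle v,\mu\rangle w^*$, which satisfies $\|v'\|_\Sigma=\|v\|_S$ and $\|v'\|\lesssim\|v\|$. Split $w^*$ after $\lceil B^{2/a}\rceil$ eigenvectors of $\Sigma$. The head has $\Sigma^{-1}$-norm $O(B^{1-\theta})$ and the tail has norm $O(B^{-\theta})$. Cauchy–Schwarz gives (4).

Next, $\operatorname{tr}(S(S+B^{-2}I)^{-1})\lesssim B^{2/a}$. So for fixed $B$ and $\xi\sim\mathcal N(0,S)$, with high probability,
$$|\langle\xi,v\rangle|\lesssim\sqrt{LB^{2/a}}\,|v|_B\quad\text{for all }v. \tag{5}$$

With high probability, $\frac1n\sum_i\|z_i\|^2\le2\operatorname{tr}\Sigma$, so $\widehat{\mathcal L}$ is $\frac1{2\eta}$-smooth. Chernoff bounds on a dyadic grid also give, with high probability,
$$\#\{i:\gamma_i\le r\}\asymp n\min\{r,1\}\quad\text{for all }r\ge L^2/n. \tag{6}$$
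Summing over dyadic ranges of margins, and using $\frac1n\sum_i\gamma_i\lesssim1$ when $\beta\le1$, we get
$$\frac1n\sum_ig(\beta\gamma_i)\asymp\frac1{1+\beta},\qquad\frac1n\sum_i\gamma_ig(\beta\gamma_i)\asymp\frac1{(1+\beta)^2}\qquad\text{for }0\le\beta\le n/L^3. \tag{7}$$

Define the reference path by $\beta_0=0$ and
$$\bar g_{s,i}=g(\beta_s\gamma_i),\quad\psi_s=\frac1n\sum_i\gamma_i\bar g_{s,i},\quad\beta_{s+1}=\beta_s+\eta\psi_s,\quad\bar\alpha_{t,i}=\frac\eta n\sum_{s<t}\bar g_{s,i}.$$
These quantities depend only on the margins, so they are independent of the $\xi_i$. By (7), each step increases $(1+\beta_s)^3$ by $\Theta(1)$. Hence, for $1\le t\le t_0$,
$$\beta_t\asymp B_t,\qquad\|\bar\alpha_t\|_1\asymp B_t^2,\qquad\|\bar\alpha_t\|_\infty\lesssim B_t^3/n,\qquad\|\bar\alpha_t\|_2^2\asymp B_t^5/n. \tag{8}$$
For the last lower bound, note that each of the $\Theta(n/B_t)$ examples with $\gamma_i\le1/B_t$ has $\bar\alpha_{t,i}\gtrsim t/n$.

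### A.2 GD Follows the Reference Path

Define $Q_s(v)=\langle\nabla\widehat{\mathcal L}(\beta_sw^*+v)-\nabla\widehat{\mathcal L}(\beta_sw^*),v\rangle\ge0$.

**Lemma A.1.** *There is a constant $K$ such that, with high probability for each $s\le t_0$, every $v$ with $\|v\|_S\ge K\|v\|/B_s$ satisfies*
$$Q_s(v)\gtrsim B_s^{-1}\min\{\|v\|_S^2,\|v\|_S\}.$$

*Proof.* Write $B=B_s$, $I=\{i:\gamma_i\le1/B\}$, $m=|I|\asymp n/B$ and $k=\lceil B^{2/a}\rceil$. Then $(k+L)/m\to0$. Split $v=v_1+v_2$, where $v_1$ is the projection on the top $k$ eigenvectors of $S$.

Since $\Pr(|\mathcal N(0,1)|\ge\frac12)>0.6$, the VC bound shows that, for every $v$, at least $m/2$ indices in $I$ have $|\langle v_1,\xi_i\rangle|\ge\|v_1\|_S/2$. The operator norm bound gives
$$\frac1m\sum_{i\in I}\langle v_2,\xi_i\rangle^2\lesssim\Big(k^{-a}+\frac{k^{1-a}}m\Big)\|v\|^2\lesssim\frac{\|v\|^2}{B^2}.$$
So $|\langle v_2,\xi_i\rangle|\lesssim\|v\|/B$ for all but $m/4$ indices in $I$. Also, $\|v_2\|_S\lesssim\|v\|/B$, and $|\gamma_i\langle v,\mu\rangle|\lesssim\|v\|/B$ on $I$. For large $K$, at least $m/4$ indices in $I$ therefore satisfy $|\langle v,z_i\rangle|\ge\|v\|_S/4$.

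Now $nQ_s(v)$ is the sum of the nonnegative terms $(g(\beta_s\gamma_i)-g(\beta_s\gamma_i+r_i))r_i$, where $r_i=\langle v,z_i\rangle$. On $I$ we have $0\le\beta_s\gamma_i\lesssim1$, so each such term is $\gtrsim\min\{r_i^2,|r_i|\}$. $\square$

Let $\delta_s=w_s-\beta_sw^*$ and $Q_s=Q_s(\delta_s)$.

**Lemma A.2.** *For $1\le t\le t_0$,*
$$\|\delta_t\|\lesssim B_t\epsilon_t,\qquad\sum_{s<t}Q_s\lesssim B_t^2\epsilon_t^2,\qquad\|\alpha_t-\bar\alpha_t\|_1\lesssim B_t^2\epsilon_t.$$

*Proof.* We have $\delta_{s+1}=\delta_s-\eta\Delta_s+\eta\zeta_s$, where
$$\Delta_s=\nabla\widehat{\mathcal L}(w_s)-\nabla\widehat{\mathcal L}(\beta_sw^*),\qquad\zeta_s=\psi_s(\mu-w^*)+\frac1n\sum_i\bar g_{s,i}\xi_i.$$
Given the margins, the last term is Gaussian with covariance $n^{-2}\sum_i\bar g_{s,i}^2\,S$, and $n^{-2}\sum_i\bar g_{s,i}^2\lesssim1/(nB_s)$. Also $\psi_s\asymp B_s^{-2}$. Thus (4) and (5) give
$$|\langle\zeta_s,v\rangle|\lesssim\frac{\epsilon_s}{B_s}|v|_{B_s}\ \text{ for all }v,\qquad\text{and hence}\qquad\|\zeta_s\|\lesssim\frac{\epsilon_s}{B_s}. \tag{9}$$
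Co-coercivity gives $\|\Delta_s\|^2\le Q_s/(2\eta)$. Expanding the square,
$$\|\delta_{s+1}\|^2\le\|\delta_s\|^2-\eta Q_s+2\eta\langle\zeta_s,\delta_s\rangle+2\eta^2\|\zeta_s\|^2.$$

We claim that
$$2\langle\zeta_s,\delta_s\rangle\le\frac{Q_s}2+C\frac{\epsilon_s}{B_s^2}\|\delta_s\|+C\frac{\epsilon_s^2}{B_s}.$$
Fix a large constant $s_0$. If $s\le s_0$ or $\|\delta_s\|_S<K\|\delta_s\|/B_s$, then $|\delta_s|_{B_s}\lesssim\|\delta_s\|/B_s$, and (9) proves the claim. Otherwise $|\delta_s|_{B_s}\lesssim\|\delta_s\|_S$ and $\epsilon_s$ is small. The claim then follows from (9) and Lemma A.1, because for fixed $c,C'>0$ and small $\epsilon$,
$$C'\epsilon x\le c\min\{x^2,x\}+C\epsilon^2\quad\text{for all }x\ge0.$$

Since $\theta<1$, we have $\sum_{s<t}\epsilon_s/B_s^2\lesssim B_t\epsilon_t$ and $\sum_{s<t}\epsilon_s^2/B_s\lesssim B_t^2\epsilon_t^2$. Let $M=\max_{s\le t}\|\delta_s\|$. Summing the recursion gives
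$$M^2+\sum_{s<t}Q_s\lesssim MB_t\epsilon_t+B_t^2\epsilon_t^2,$$
which proves the first two bounds.

For the third, let $d_{s,i}=|g(\langle w_s,z_i\rangle)-\bar g_{s,i}|$. Since $\ln g$ is $1$-Lipschitz, $|\langle\delta_s,z_i\rangle|\ge d_{s,i}/(\bar g_{s,i}+d_{s,i})$. Hence
$$Q_s\ge\frac1n\sum_i\frac{d_{s,i}^2}{\bar g_{s,i}+d_{s,i}}.$$
Let $V=\frac\eta n\sum_{s<t}\sum_id_{s,i}$, so that $V\ge\|\alpha_t-\bar\alpha_t\|_1$. Cauchy–Schwarz gives $V^2\le(\eta\sum_{s<t}Q_s)(\|\bar\alpha_t\|_1+V)$. By (8) and $\epsilon_t\lesssim1$, we get $V\lesssim B_t^2\epsilon_t$. $\square$

In particular, there is a constant $s_1$ such that
$$\|w_t\|\lesssim B_t\ \text{ for }t\le t_0,\qquad\langle w_t,\mu\rangle\gtrsim B_t\ \text{ for }s_1\le t\le t_0. \tag{10}$$

**Upper bound for $2t\le t_0$.** For $t<s_1$ the bound is trivial, since $R(t)\gtrsim1$. Otherwise, Lemmas A.1 and A.2 give
$$\|w_s\|_S=\|\delta_s\|_S\lesssim\epsilon_s+\sqrt{B_sQ_s}+B_sQ_s.$$
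The average of $B_sQ_s$ over $t\le s<2t$ is $O(\epsilon_t^2)$. By (3), (10) and Jensen's inequality, the average error is $O(\epsilon_t/B_t)$.

### A.3 Lower Bounds for $t\le t_0$

**Lemma A.3 (Test vectors).** *Let a nonzero $p\in\mathbb R_{\ge0}^n$ and an integer $j\ge L^2$ depend only on the margins. With high probability there is a vector $\phi$ such that:*

1. *$p_i/2-\omega\le\langle\phi,z_i\rangle\le2p_i+\omega$ for all $i$, where $\omega=C\|p\|_2\sqrt{L/j}$;*
2. *$\sum_ip_i\langle\phi,z_i\rangle\ge\|p\|_2^2/2$;*
3. *$\|\phi\|\lesssim j^{(a-1)/2}\|p\|_2$, and $|\langle\phi,w\rangle|\lesssim j^{a-1/2}\|p\|_2\|w\|_S$ for all $w$.*

*Proof.* In the span of the top $j+1$ eigenvectors of $S$, choose $S$-orthonormal vectors $v_1,\dots,v_j$ with $\langle v_l,\mu\rangle=0$. The vectors $h_i=(\langle v_l,z_i\rangle)_{l\le j}$ are independent standard Gaussians, independent of the margins. Put $H=\sum_ip_ih_i$ and $\phi=\frac1j\sum_lH_lv_l$. Then $\langle\phi,z_i\rangle=\langle H,h_i\rangle/j$.

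With high probability, $\|H\|^2/(j\|p\|_2^2)$ and all $\|h_i\|^2/j$ lie in $[\frac12,2]$, and $|\langle H-p_ih_i,h_i\rangle|\lesssim\|p\|_2\sqrt{jL}$ for all $i$. This gives the first two claims, as well as $\|\phi\|_S\lesssim\|p\|_2/\sqrt j$. The chosen eigenvectors have eigenvalues $\gtrsim j^{-a}$. Hence $\|\phi\|\lesssim j^{a/2}\|\phi\|_S$ and $|\langle\phi,w\rangle|\lesssim j^{a/2}\|\phi\|\|w\|_S$, which gives the third claim. $\square$

Fix $1\le t\le t_0$, and write $B=B_t$ and $\epsilon=\epsilon_t$. By (3) and (10), it suffices to show that
$$\|w_t\|_S\succeq\max\Big\{B^{-\theta},\sqrt{B^{1+2/a}/n}\Big\}.$$

**The variance-dominating case.** Suppose that $B^{-2\theta}\le B^{1+2/a}/n$. Then $\epsilon=o(1)$. Apply Lemma A.3 with $p=\bar\alpha_t$ and $j=\lceil L^2\epsilon^2n/B\rceil$, so that $L^2\le j\preceq B^{2/a}$. By (1), (8) and Lemma A.2,
$$\langle\phi,w_t\rangle\ge\frac{\|p\|_2^2}2-CB^2\epsilon\Big(\frac{B^3}n+\|p\|_2\sqrt{\frac Lj}\Big)\ge\Big(\frac12-C\epsilon-\frac C{\sqrt L}\Big)\|p\|_2^2.$$
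The third claim of Lemma A.3 now gives
$$\|w_t\|_S\gtrsim j^{1/2-a}\|p\|_2\succeq\sqrt{B^{1+2/a}/n}.$$

**The bias-dominating case.** Otherwise, $\epsilon\lesssim\sqrt LB^{-\theta}$.

We may assume that $\langle w_t,\mu\rangle\gtrsim B$. For $t\ge s_1$ this is (10). For $t<s_1$, we have $\langle w_t,w^*\rangle\ge\langle w_1,w^*\rangle\gtrsim1$ and $\|w_t\|\lesssim1$. Applying (4) at a large constant scale shows that either $\langle w_t,\mu\rangle\gtrsim1$ or $\|w_t\|_S\gtrsim1$. In the latter case we are done.

Choose $j$ with $\lambda:=j^{-a}\asymp B^{-2}L^{-4/(1-\theta)}$. Let $\phi$ be the projection of $w^*$ on $u_{j+1},\dots,u_{2j}$. Then
$$\langle\phi,w^*\rangle\asymp\lambda^\theta,\qquad\|\phi\|_\Sigma\asymp\lambda^{(\theta+1)/2},\qquad\|\phi\|_{\Sigma^{-1}}\asymp\lambda^{(\theta-1)/2}.$$
This vector is deterministic, and $|\langle\phi,\mu\rangle|\lesssim\|\phi\|_\Sigma$. So with high probability, $\max_i|\langle\phi,z_i\rangle|\lesssim\sqrt L\|\phi\|_\Sigma$ and
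$$\Big|\sum_i\bar\alpha_{t,i}\langle\phi,z_i\rangle\Big|\le\beta_t|\langle\phi,\mu\rangle|+C\sqrt L\,\|\bar\alpha_t\|_2\|\phi\|_S\lesssim B^2\epsilon\|\phi\|_\Sigma.$$
Lemma A.2 then gives
$$|\langle\phi,w_t\rangle|\lesssim LB^{2-\theta}\lambda^{(\theta+1)/2}\asymp B\lambda^\theta/L.$$
Therefore
$$\|\phi\|_{\Sigma^{-1}}\|w_t\|_S\ge\big\langle\phi,\langle w_t,\mu\rangle w^*-w_t\big\rangle\gtrsim B\lambda^\theta.$$
We conclude that $\|w_t\|_S\gtrsim B\lambda^{(1+\theta)/2}\succeq B^{-\theta}$.

### A.4 Late Iterates and the Limit

Let $I$ be a nonempty index set determined by the margins. Lemma A.3 with $p=\mathbf 1_I$ and $j=\lceil L^2|I|\rceil$ gives a vector $\phi_I$ with
$$\langle\phi_I,z_i\rangle\ge\tfrac12\mathbf 1\{i\in I\}-\tfrac14,\qquad\|\phi_I\|\preceq|I|^{a/2},\qquad|\langle\phi_I,w\rangle|\preceq|I|^a\|w\|_S. \tag{11}$$

For $I=\{i:\gamma_i\le1/B_*\}$, the vector $4\phi_I+2B_*w^*$ has score at least $1$ on every example. Since $|I|\asymp m_*$, this shows that $\|w_\infty\|\preceq B_*$. For finite $t\ge t_0/2$, applying (2) with $u=(\ln t)w_\infty$ gives
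$$\|w_t\|\preceq B_*\ln t,\qquad\widehat{\mathcal L}(w_t)\preceq B_*^2\ln^2(t)/t.$$
If $t>n^8$, then $n\widehat{\mathcal L}(w_t)\le t^{-1/2}$, so every training score is at least $\frac14\ln t$.

Put $\tilde w_t=4w_t/\ln t$ for $n^8<t<\infty$, and $\tilde w_t=w_t$ otherwise. We have shown that there is a deterministic $W=L^CB_*$ such that, for all $t_0/2\le t\le\infty$,
$$\|\tilde w_t\|\le W,\qquad\#\{i:\langle\tilde w_t,z_i\rangle<1\}\preceq m_*. \tag{12}$$
The count is zero for $n^8<t\le\infty$.

**Upper bound for $t_0/2\le t\le\infty$.** Choose $k\preceq m_*$ with $W\sqrt{\lambda_k}\le1/L$. Let $P$ project on the span of $(u_j)_{j>k}$. A union bound over at most $(2n)^k$ choices shows that, with high probability, every signed sum of $k$ of the vectors $Px_i$ has norm $O(k\sqrt{L\lambda_k})$. This is $o(k/W)$, so fewer than $k$ examples have $|\langle P\tilde w_t,z_i\rangle|\ge\frac12$.

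By (12), the halfspace $\{z:\langle\tilde w_t-P\tilde w_t,z\rangle\le\frac12\}$ therefore contains $\preceq m_*$ examples. It depends on only $k$ coordinates, so the VC bound shows that its probability is $\preceq m_*/n=1/B_*$. Finally, for a fresh $x$, the variable $\langle P\tilde w_t,x\rangle$ is Gaussian with standard deviation at most $1/L$. Its absolute value exceeds $\frac12$ with probability at most $1/n$. Hence $\mathcal E(w_t)\preceq1/B_*$.

**Lower bound for $t_0\le t\le n^8$.** The dual coefficients increase with $t$, and $\epsilon_{t_0}=o(1)$. So (8) and Lemma A.2 give $\|\alpha_t\|_1\ge\|\alpha_{t_0}\|_1\succeq B_*^2$. On the other hand, $\sum_i\alpha_{t,i}\gamma_i=\langle w_t,w^*\rangle\le W$.

For a large constant $C'$, the set $I=\{i:\gamma_i\le L^{C'}/B_*\}$ thus carries at least three quarters of $\|\alpha_t\|_1$, for all these $t$. Since $|I|\preceq m_*$ and $m_*^a=B_*^2$, (11) gives
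$$B_*^2\preceq\tfrac18\|\alpha_t\|_1\le\langle\phi_I,w_t\rangle\preceq B_*^2\|w_t\|_S.$$
By (3) and (12), $\mathcal E(w_t)\succeq1/B_*$.

**Lower bound for $n^8<t\le\infty$.** Let $I=\{i:\gamma_i\le1/(2\|\mu\|W)\}$, so that $|I|\succeq m_*$. Let $\bar\xi$ be the average of $\xi_i$ over $I$. All training scores of $\tilde w_t$ are at least $1$, so $\langle\tilde w_t,\bar\xi\rangle\ge\frac12$. By (5), for a fixed $B$,
$$\frac12\le C\sqrt{\frac{LB^{2/a}}{|I|}}\Big(\|\tilde w_t\|_S+\frac WB\Big).$$
The contribution of $W/B$ is $\preceq(B/B_*)^{1/a-1}$. Since $a>1$, it is below $\frac14$ when $B=L^{C'}B_*$ with $C'$ large. Hence $\|\tilde w_t\|_S\succeq1$. By (3) and (12), $\mathcal E(w_t)\succeq1/B_*$. This completes the proof of Theorem 3.1. $\square$

## Appendix B: Proof of Theorem 4.1

### B.1 Proof of Lemma 4.2

In this proof, $w_t=\sum_{i=0}^n\alpha_iz_i$ denotes GD on $f(w)=\frac1n\sum_{i=0}^n\ell(\langle w,z_i\rangle)$, which is $1$-smooth. Its update is the update without $z_i$, plus $\frac\eta ng(\langle w_s,z_i\rangle)z_i$. Nonexpansiveness and induction give
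$$\|w_t-w_t^{-i}\|\le\alpha_i. \tag{13}$$
Hence $\langle w_t,z_i\rangle\le\alpha_i$ for $i\in\mathcal M$.

Apply (2) with $u=\beta w^*$ for the minimizing $\beta$. This gives $\|w_t\|\le3D$ and $f(w_{\lceil t/2\rceil})\le D^2/T$. Summing the descent inequality from step $\lceil t/2\rceil$ to step $t$ gives $\frac T4\|\nabla f(w_t)\|^2\le D^2/T$. Taking inner products with $w^*$, we obtain
$$\sum_i\alpha_i\gamma_i\le3D,\qquad\frac Tn\sum_ig(\langle w_t,z_i\rangle)\gamma_i\le2D.$$
Therefore $\sum_{i\in\mathcal M}\gamma_i\big(\alpha_i+\frac Tng(\alpha_i)\big)\le5D$. For $\alpha\ge0$,
$$\alpha+\frac Tng(\alpha)\ge\alpha+\frac T{2n}e^{-\alpha}\ge\ln\Big(e^\alpha+\frac T{2n}\Big)\ge\frac12\ln\Big(1+\frac Tn\Big).$$
This proves the claim for finite $t$.

For $t=\infty$, let $w_\infty=\sum_i\alpha_iz_i$ be the solution for all $n+1$ points. By the KKT conditions, it is the projection of $\alpha_iz_i$ on $\{w:\langle w,z_j\rangle\ge1\text{ for }j\ne i\}$. The projection of $0$ on this set is $w_\infty^{-i}$. So (13) still holds, and $\alpha_i\ge1$ for $i\in\mathcal M$. Finally,
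$$\sum_i\alpha_i\gamma_i\le\|w_\infty\|\le1/\gamma_{\min},\qquad\text{where }\gamma_{\min}=\min_i\gamma_i.\qquad\square \tag{14}$$

### B.2 The Upper Bound

Draw $n+1$ examples. By exchangeability, $\mathbb E\,\mathcal E(w_t)=\mathbb E|\mathcal M|/(n+1)$. Put
$$q=\frac\kappa{\kappa+1},\qquad Z=\sum_{i\in\mathcal M}\gamma_i,\qquad r_j=\frac12\Big(\frac j{2e(n+1)}\Big)^{1/\kappa}.$$
The probability that at least $j$ margins are at most $r_j$ is at most $\binom{n+1}j(2r_j)^{\kappa j}\le2^{-j}$. Outside this event, $|\mathcal M|\ge2j$ implies $Z\ge jr_j$. Summing over $j$ gives $\mathbb E|\mathcal M|\lesssim1+\mathbb E(n^{1/\kappa}Z)^q$. Thus
$$\mathbb E\,\mathcal E(w_t)\lesssim1/n+\mathbb E(Z/n)^q.$$

Assumption 2 gives $\mathbb Ee^{-\beta\gamma}\lesssim\beta^{-\kappa}$. Since $q<\kappa$, it also gives $\mathbb E\gamma_{\min}^{-q}\lesssim n^{q/\kappa}$. We now bound $D$.

- For $T\le T_1$, take $\beta=T^{1/(\kappa+2)}$. This gives $\mathbb ED^2\lesssim N(T)^2$.
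- For $T_1<T<\infty$, take $\beta=n^{1/\kappa}+\ln(T/T_1)/\gamma_{\min}$. Then $\frac Tn\sum_i\ell(\beta\gamma_i)\le\frac{T_1}n\sum_ie^{-n^{1/\kappa}\gamma_i}$, which has mean $O(n^{2/\kappa})$.

In both cases $\mathbb ED^q\lesssim N(T)^q$. By Lemma 4.2, $\mathbb E(Z/n)^q\lesssim\Psi(T)^q$, and this also holds for $T=\infty$. Since $\Psi(T)\gtrsim1/n$, the term $1/n$ is absorbed.

### B.3 The Lower Bound for GD

**Construction.** Let $w^*,e_1,e_2$ be orthonormal, and put $h=w^*+e_1$ and $d=w^*-2e_1$. We use two types of unit vectors with margin $\gamma$:
$$\text{type I: }\ z=\gamma h\pm\sqrt{1-2\gamma^2}\,e_2,\qquad\text{type II: }\ z=\gamma d+\sqrt{1-5\gamma^2}\,\xi.$$
The sign is uniform, and $\xi$ is a symmetric random unit vector orthogonal to $w^*,e_1,e_2$. Both are independent of $\gamma$. Type II points always have $\gamma\le\frac14$, so $1-5\gamma^2\ge\frac12$. We take $y$ to be an independent uniform sign and set $x=yz$.

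For $w=\sum_i\alpha_iz_i$ with $\alpha_i\ge0$, let $A_1$ and $A_2$ be the sums of $\alpha_i\gamma_i$ over the two types. Then
$$\langle w,h\rangle=2A_1-A_2\le2A_1,\qquad\langle w,d\rangle=5A_2-A_1. \tag{15}$$
If $5A_2<A_1$, then by the symmetry of $\xi$, the vector $w$ misclassifies at least half of the type II population.

For a small constant $c\le\frac14$, put
$$\epsilon=\tfrac12\min\{T,T_1\}^{-1/(\kappa+2)},\qquad\rho=c\min\{1,\Psi(T)\}^{1/(\kappa+1)}.$$
Define the distribution as follows.

- Type I with margin $\epsilon$ has mass $p_1=(2\epsilon)^\kappa/2\ge1/(2n)$.
- Type II with margin $\rho$ has mass $p_2=(2\rho)^\kappa/2$.
- Type I with margin $\frac12$ has the remaining mass.

This problem is in $\mathcal P_\kappa$. Let $\xi$ be uniform over a large orthonormal set and its negatives.

With probability bounded below by an absolute constant, the following all hold.

- Each sign appears at least $np_1/12$ times among the type I examples of margin $\epsilon$.
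- There are $m\lesssim np_2$ examples of type II.
- Their vectors $\xi_i$ are orthonormal.

Indeed, the Paley–Zygmund inequality, applied to the two halves of the sample, gives the first event probability at least $52^{-2}$. The other two fail with arbitrarily small probability, by Markov's inequality and a union bound.

We show that $5A_2<A_1$ on this event. This gives $\mathbb E\,\mathcal E(w_t)\gtrsim p_2$, as required. Since $A_1>0$, we may assume that $m\ge1$. The implicit constants below do not depend on $c$.

**Finite time.** At each step, one of the two signs has score at most $\epsilon\langle w,h\rangle\le2\epsilon A_1$. So $A_1$ increases by at least $\frac{\eta p_1\epsilon}{24}e^{-2\epsilon A_1}$, and $e^{2\epsilon A_1}$ increases by at least $\eta p_1\epsilon^2/12$. At time $t$,
$$A_1\ge\frac1{2\epsilon}\ln\Big(1+\frac{\max\{1,T/T_1\}}{96}\Big)\gtrsim N(T).$$

By symmetry, the type II examples share a coefficient $\alpha$ and a score $v=\rho\langle w,d\rangle+(1-5\rho^2)\alpha$. Type I examples can only decrease $v$. So each step increases $v$ by at most $\frac{\eta\Lambda}ng(v)$, where $\Lambda=1+5(m-1)\rho^2\le n$. Since $e^x\le1+2x$ on $[0,1]$, each step increases $e^v$ by at most $2\eta\Lambda/n$.

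Suppose that $5A_2\ge A_1$ at time $t$. Then $\alpha\le2v$, and therefore
$$\alpha\le\min\{T/n,\ 2\ln(1+2\Lambda T/n)\}.$$
For $T\ge n$ we have $\Psi(T)\lesssim T^{1/(\kappa+2)}/n$, so $\Lambda\lesssim1+n\rho^{\kappa+2}\lesssim T/n$. Hence $\alpha\lesssim\ln(1+T/n)$ for every $T$. It follows that
$$N(T)\lesssim A_1\le5m\rho\alpha\lesssim n\rho^{\kappa+1}\ln(1+T/n)\le c^{\kappa+1}N(T).$$
This is a contradiction for small $c$.

**The limit.** The constraints for the two signs give $2\epsilon A_1\ge1$, that is, $A_1\ge n^{1/\kappa}$. Suppose that $5A_2\ge A_1$. A type II example with $\alpha_i>0$ has score $1$, which forces $\alpha_i\le2$. Thus $n^{1/\kappa}\le10m\rho\lesssim c^{\kappa+1}n^{1/\kappa}$, again a contradiction.

### B.4 The Minimax Lower Bound

Let $k=\lceil(2n)^{2/(\kappa+2)}\rceil$ and $p=k^{-\kappa/2}$, and take orthonormal $f_0,\dots,f_k$. For $j\ge1$, give $x=f_j$ mass $p/k$ and a fixed label $\sigma_j$. Give $f_0$ the remaining mass and label $+1$. The vector $w^*=(f_0+k^{-1/2}\sum_j\sigma_jf_j)/\sqrt2$ shows that this problem is in $\mathcal P_\kappa$.

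Draw the $\sigma_j$ independently and uniformly. Since $p/k\le1/(2n)$, each $f_j$ with $j\ge1$ is absent from the sample with probability at least $\frac12$. In that case any algorithm mislabels it with probability at least $\frac12$. So the expected error is at least $p/4\gtrsim n^{-\kappa/(\kappa+2)}$. $\square$

## Appendix C: Proof of Theorem 4.3

**Part 1.** Taking $\beta=0$ in Lemma 4.2 gives $\sum_{i\in\mathcal M}\gamma_i\lesssim\sqrt n$. Hence $\mathbb E\,\mathcal E(w_t)\le F(r)+O(1/(r\sqrt n))$ for every $r>0$. Let $n\to\infty$ and then $r\to0$.

**Part 2.** We use the notation of Appendix B.1 with $t=\infty$. Every $i\in\mathcal M$ has $\alpha_i\ge1$, and so $\langle w_\infty,z_i\rangle=1$. If distinct $i,j\in\mathcal M$ satisfy $\|z_i-z_j\|\le\omega$, then (13) gives
$$1\le\langle w_\infty^{-i}-w_\infty,\ z_j-z_i\rangle\le\alpha_i\omega.$$

Fix $\delta,r,\omega>0$. By separability, finitely many disjoint sets of diameter at most $\omega$, say $J$ of them, cover probability at least $1-\delta$. Among the covered indices in $\mathcal M$, all but at most $J$ have $\alpha_i\ge1/\omega$. By (14),
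$$|\mathcal M|\le\#\{i:z_i\text{ is not covered}\}+J+\#\{i:\gamma_i\le r\}+\frac\omega{r\gamma_{\min}}.$$
The assumption on $F$ gives $\Pr(\gamma_{\min}\le\delta/n)\lesssim\delta$. Hence
$$\limsup_n\mathbb E\,\mathcal E(w_\infty)\lesssim\delta+F(r)+\frac\omega{r\delta}.$$
Let $\omega\to0$, and then $r,\delta\to0$.

**Parts 3 and 4.** Use the two types from Appendix B.3. Draw $\gamma\sim F$, and choose type I if $\gamma\le r_0$ and type II otherwise, where $r_0>0$ is small.

Given a positive sequence $1=\tau_1\ge\tau_2\ge\cdots$ tending to zero, let
$$\xi=\pm\sum_{l\ge1}\sqrt{\tau_l-\tau_{l+1}}\;f_{l,J_l}.$$
Here the vectors $f_{l,j}$ are orthonormal, the sign is uniform, and the $J_l$ are independent and uniform on $\{1,\dots,l^4\}$. Draw such a vector for every example, whether or not it is used.

With probability at least $1-n^2\sum_{l\ge n}l^{-4}=1-O(1/n)$, the $n$ sampled values of $J_l$ are distinct for every $l\ge n$. On this event, the Gram matrix of the $\xi_i$ has smallest eigenvalue at least $\tau_n$.

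Suppose that this event holds and that $w_\infty$ has $5A_2\ge A_1$. Let $A$ be the sum of the type II coefficients. Complementary slackness gives
$$A=A_2\langle w_\infty,d\rangle+\Big\|\sum_{\text{type II}}\alpha_i\sqrt{1-5\gamma_i^2}\,\xi_i\Big\|^2\ge\frac{\tau_nA^2}{2n}.$$
Thus $A_2\le A/4\le n/(2\tau_n)$, and (15) gives $\langle w_\infty,h\rangle\le5n/\tau_n$. This is impossible if both signs appear among the type I examples of margin at most $\tau_n/(6n)$, because one of them would have score at most $5/6$.

The margins and signs are independent of the $\xi_i$. Splitting the sample into halves, one for each sign, we obtain for large $n$
$$\mathbb E\,\mathcal E(w_\infty)\ge\frac{1-F(r_0)}2\Big(1-O\Big(\frac1n\Big)\Big)\Big(1-\exp\Big(-\frac n6F\Big(\frac{\tau_n}{6n}\Big)\Big)\Big)^2. \tag{16}$$

For part 3, choose $r_j\to0$ with $F(r_j)/r_j\to\infty$, and put $n_j=\lceil(r_jF(r_j))^{-1/2}\rceil$. Then $n_jr_j\to0$ and $n_jF(r_j)\to\infty$. Let $\tau_n$ decrease slowly enough that $\tau_{n_j}\ge6n_jr_j$ for large $j$. Along $n_j$, the right side of (16) tends to $(1-F(r_0))/2$. This is at least $\frac12-\delta$ for small $r_0$.

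For part 4, the right side of (16) is $\gtrsim\tau_n^2$. It suffices to choose $\tau_n\to0$ slowly enough that $\varepsilon_n=o(\tau_n^2)$. $\square$
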